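\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FC}{\mathsf{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\innp}[1]{\langle#1\rangle}
\allowdisplaybreaks

\begin{document}
\title[Berry-Ess\'een bounds beyond all orders]{Recentred Berry-Ess\'een bounds beyond all orders for perturbed fractional Ornstein-Uhlenbeck processes: a threshold at $H=\frac14$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an Ornstein-Uhlenbeck process driven by a fractional Brownian motion with Hurst parameter $H\in(0,\frac12)$ plus an independent Gaussian perturbation whose response has bounded variance and short memory. For every such perturbation, the Kolmogorov distance from the least squares drift estimator to any normal law centred at the true drift is at least $c/\sqrt T$. When the centre is free, a threshold appears. For $H\ge\frac14$, a smooth perturbation, depending on the drift, makes the distance smaller than every power of $1/T$. For $H<\frac14$ no perturbation in the class does so, and the best power attainable with a response of large variance $v$ has exact order $v^{(3+6H)/(2-8H)}$. The reason is that high order normality forces the spectral moments of the process to be Fuss-Catalan numbers.
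\end{abstract}
\maketitle

\section{Introduction}
Let $\theta>0$ and let $B^H$ be a fractional Brownian motion with $H\in(0,\frac12)$. We study the process
\begin{equation}\label{model}
\dif X_t=-\theta X_t\dif t+\dif G_t,\qquad X_0=0,\qquad G=B^H+U,
\end{equation}
where $U$ is a continuous centred Gaussian process independent of $B^H$, with $U_0=0$. The least squares estimator of Hu and Nualart 2010 is $\hat\theta_T=\theta-Q_T^{-1}\int_0^TX_t\dif G_t$, where $Q_T=\int_0^TX_t^2\dif t$ and the stochastic integral is the double Wiener-It\^o integral of $\frac12e^{-\theta|t-s|}\mathbf 1_{[0,T]^2}$. By the product formula,
\begin{equation}\label{lse}
\hat\theta_T=\frac{\theta\,\E Q_T+\frac12\E X_T^2-\frac12X_T^2}{Q_T},
\end{equation}
and we take this as the definition. Already for $U=0$ it involves $\theta$, so the question studied here concerns its law and not its computation from data.

For $U=0$, asymptotic normality is proved in Hu, Nualart, and Zhou 2019. After the work of Chen, Kuang, and Li 2018 on $H\in[\frac12,\frac34]$, the Berry-Ess\'een bound $CT^{-((1-2H)\wedge\frac12)}$ was obtained in Chen and Li 2018. They conjectured $CT^{-1/2}$, and Chen and Gu 2022 proved it. For Brownian noise this order is optimal (Kim and Park 2017). Upper bounds for other Gaussian noises and related estimators, none better than $T^{-1/2}$, are given in Douissi, Es-Sebaiy, and Viens 2017, Chen and Zhou 2020, and Es-Sebaiy and Chen 2026. Optimal rates for the numerator in the complex model appear in Chen, Chen, and Liu 2026. The closest higher order result known to us is the first Edgeworth correction of Tudor and Yoshida 2024, for the bias corrected moment estimator with $H\in(\frac12,\frac34)$.

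We ask how far the bound can be improved if one may choose the approximating normal law and perturb the noise. Put
\[
\Delta_T(U)=\inf_{a\in\R,\ b>0}\ \sup_{z\in\R}\Big|P\Big(\frac{\hat\theta_T-a}{b}\le z\Big)-\Phi(z)\Big|,
\]
where $\Phi$ is the standard normal distribution function. Write $X=X^H+V$, where $X^H$ solves \eqref{model} with $U=0$ and $V_t=\int_0^te^{-\theta(t-s)}\dif U_s$ is the response to $U$. We call $U$ \emph{admissible} if, for some $C$ and all $T>0$ and $h\in L^2[0,T]$,
\begin{equation}\label{adm}
\E V_T^2\le C,\qquad \E\Big(\int_0^Th(t)V_t\dif t\Big)^2\le C\int_0^Th(t)^2\dif t .
\end{equation}
The second condition is what we mean by short memory. Examples are $U=0$ and any independent fractional Brownian motion of index at most $\frac12$. No stationarity is required. The \emph{size} of $U$ is $\limsup_{t\to\infty}\E V_t^2$. We call $U$ \emph{smooth} if its paths are $C^\infty$ and $\sup_t\E U_t^2<\infty$. In that case $G$ has the local regularity of $B^H$, and $\E G_t^2=t^{2H}+O(1)$.

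\begin{thm}\label{main}
Fix $\theta>0$.
\begin{itemize}
\item[(i)] If $H\in[\frac14,\frac12)$, there is a smooth admissible $U$ such that $\Delta_T(U)=O(T^{-k})$ as $T\to\infty$, for every $k$.
\item[(ii)] If $H\in(0,\frac14)$, no admissible $U$ has this property. More precisely, put $\kappa=\frac{3+6H}{2-8H}$. There are $c,C,v_0>0$, depending only on $\theta$ and $H$, such that for each $v\ge v_0$:
\begin{itemize}
\item[(a)] every admissible $U$ of size at most $v$ has $\Delta_T(U)\ge T^{-Cv^\kappa}$ for all large $T$;
\item[(b)] some smooth admissible $U$ of size at most $v$ has $\Delta_T(U)\le T^{-cv^\kappa}$ for all large $T$.
\end{itemize}
\end{itemize}
The upper bounds also hold in total variation, with a normal law of mean $\theta+O(1/T)$ and variance asymptotic to a positive multiple of $1/T$.
\end{thm}

The perturbations in (i) and (b) depend on $\theta$ but not on $T$. Their increments are not stationary; see Remark~\ref{stat}. The theorem rests on the following obstruction. Let $\tau_j(T)$ be the trace of the $j$-th power of the covariance operator of $X$ on $L^2[0,T]$, and let
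\[
\FC_n=\frac1{2n+1}\binom{3n}{n}=1,\,1,\,3,\,12,\,55,\dots\qquad(n\ge0)
\]
be the Fuss-Catalan numbers.

\begin{thm}\label{rigid}
Let $H\in(0,\frac12)$ and let $U$ be admissible.
\begin{itemize}
\item[(i)] There is $c>0$ such that $P(\hat\theta_T\le\theta)\le\frac12-c/\sqrt T$ for all large $T$.
\item[(ii)] If $k\ge3$ and $T^{k/2-1}\Delta_T(U)\to0$ along a sequence $T\to\infty$, then along this sequence
\[
\tau_j\,\tau_1^{\,j-2}\big/\tau_2^{\,j-1}\longrightarrow\FC_{j-1},\qquad 3\le j\le k .
\]
\end{itemize}
\end{thm}

By (i), the order $T^{-1/2}$ of Chen and Gu is optimal, and no admissible perturbation improves it while the centre stays at $\theta$. Part (ii) explains the threshold. The law with moments $\FC_n$ gives mass of order $y^{1/3}$ to $[0,y]$. The covariance eigenvalues of $X^H$ below $y$ carry a fraction of order $y^{2H/(1+2H)}$ of the trace, and an independent perturbation can only raise eigenvalues. The two exponents meet at $H=\frac14$.

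Section~\ref{prelim} collects the tools. Theorems~\ref{rigid} and~\ref{main} are proved in Sections~\ref{sec rigid} and~\ref{sec main}. The letters $c,C$ stand for positive constants, not always the same, that do not depend on time.

\section{Preliminary}\label{prelim}
Replacing $X_t$ by $\theta^HX_{t/\theta}$ reduces everything to $\theta=1$ and multiplies sizes by $\theta^{2H}$. So let $\theta=1$.

We regard centred jointly Gaussian variables as vectors in $L^2(\Omega)$. We write $\xi\otimes\xi$ for the operator $h\mapsto\innp{\xi,h}\xi$, and $\norm{\cdot}_1$ for the trace norm. For a process $Y$ put $A^Y_t=\int_0^tY_s\otimes Y_s\,\dif s$. This operator has the same nonzero eigenvalues as the covariance operator of $Y$ on $L^2[0,t]$. With $A_t=A^X_t$,
\[
\tau_j(t)=\tr A_t^j,\qquad \tau_j'(t)=j\innp{X_t,A_t^{j-1}X_t}.
\]

A stationary process $\bar Y$ has spectral density $f$ if $\E\bar Y_t\bar Y_0=\frac1{2\pi}\int e^{i\omega t}f(\omega)\dif\omega$. Let $\mu_f$ be the image of $f(\omega)\dif\omega/2\pi$ under $f$. If $f$ is bounded and integrable, then $\norm{A_t^{\bar Y}}\le\sup f$, and Szeg\H{o}'s theorem (Grenander and Szeg\H{o} 1958, Section 8.6) states that
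\begin{equation}\label{szego}
\lim_{t\to\infty}\frac1t\tr(A^{\bar Y}_t)^j=\frac1{2\pi}\int f^j=\int x^{j-1}\mu_f(\dif x),\qquad j\ge1 .
\end{equation}

\begin{lem}\label{base}
Let $f$ be bounded and integrable and $Y_t=\bar Y_t-e^{-t}\bar Y_0$. Then $\sup_t\norm{A^Y_t}<\infty$. As $t\to\infty$, $(A^Y_t)^aY_t\to0$ weakly for each integer $a\ge0$, and $\frac{\dif}{\dif t}\tr(A_t^Y)^j\to\int x^{j-1}\dif\mu_f$.
\end{lem}
\begin{proof}
Let $\mathsf S_t$ be the unitary shift on the closed span of $\bar Y$. By the Riemann-Lebesgue lemma, $\mathsf S_t\to0$ weakly. The operators $\mathsf S_{-t}A_t^{\bar Y}\mathsf S_t=\int_{-t}^0\bar Y_s\otimes\bar Y_s\dif s$ are bounded and increasing, so they have a strong limit $A_\infty$. The difference $A^Y_t-A_t^{\bar Y}$ converges in trace norm to a compact operator, so its conjugate by $\mathsf S_t$ tends strongly to $0$. Hence $\mathsf S_{-t}(A^Y_t)^aY_t\to A_\infty^a\bar Y_0$ in norm. This gives the weak convergence and shows that $j\innp{Y_t,(A_t^Y)^{j-1}Y_t}$ has a limit, which \eqref{szego} identifies.
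\end{proof}

By Cheridito, Kawaguchi, and Maejima 2003, $X^H_t=\bar X_t-e^{-t}\bar X_0$, where $\bar X$ is stationary with spectral density
\[
f_H(\omega)=\Gamma(2H+1)\sin(\pi H)\frac{|\omega|^{1-2H}}{1+\omega^2}.
\]
It is bounded because $H<\frac12$. By independence, the covariance operator of $X$ dominates that of $X^H$. By the min-max principle, so do its ordered eigenvalues. Therefore, for admissible $U$,
\begin{equation}\label{bounds}
\sup_T\big(\norm{A_T}+\E X_T^2\big)<\infty,\qquad \liminf_{T\to\infty}\frac{\tau_j(T)}T\ge\frac1{2\pi}\int f_H^j>0 .
\end{equation}

The series $q(s)=\sum_n\FC_ns^n$ solves $q=1+sq^3$. The $\FC_n$ are the moments of the probability density
\begin{equation}\label{fc}
\frac{2^{1/3}\sqrt3}{12\pi}\cdot\frac{2^{1/3}(27+3\sqrt{81-12x})^{2/3}-6x^{1/3}}{x^{2/3}(27+3\sqrt{81-12x})^{1/3}},\qquad 0<x<\frac{27}4;
\end{equation}
see Penson and \.Zyczkowski 2011, (2) and (15). This density is continuous, positive and at most $Cx^{-2/3}$, and it is at least $cx^{-2/3}$ on $(0,2]$. Let $\zeta_\varrho$ be the image of this law under $x\mapsto\varrho x$. Finally, put
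\[
p=\frac{2H}{1+2H},\qquad\gamma=\frac23-2p=\frac{2-8H}{3+6H}.
\]

\section{Proof of Theorem \ref{rigid}}\label{sec rigid}
Let $U$ be admissible. Put $\alpha_j=\tau_j(T)/T$, $\beta_j=\tau_j'(T)$, and
\[
L(s)=-\frac1T\log\det(1-sA_T)=\sum_{j\ge1}\frac{\alpha_js^j}j,\qquad M(s)=s\innp{X_T,(1-sA_T)^{-1}X_T}=\sum_{j\ge1}\frac{\beta_js^j}j .
\]
By \eqref{bounds}, for large $T$ the equation $L'(s)=\alpha_1/(1+u)$ has an analytic solution $s(u)$ with $s(0)=0$, in a disc that does not depend on $T$. Define
\[
I(u)=\frac12\Big(\frac{\alpha_1s(u)}{1+u}-L(s(u))\Big)=\sum_{i\ge2}I_iu^i,\qquad\text{so that}\qquad I'(u)=-\frac{\alpha_1s(u)}{2(1+u)^2}.
\]
Thus $I_2=\alpha_1^2/(4\alpha_2)$, and $I_i$ depends only on $\alpha_1,\dots,\alpha_i$.

The first lemma is the saddlepoint method for ratios (Daniels 1954; see Lieberman 1994 and Butler and Paolella 2008 for quadratic forms). We prove it because we need its uniformity and the structure of its coefficients.

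\begin{lem}\label{saddle}
There is $\delta>0$ such that, for large $T$,
\begin{equation}\label{tail}
P(|\hat\theta_T-1|\ge u)\le Ce^{-cTu^2},\qquad0\le u\le\delta,
\end{equation}
and $\hat\theta_T-1$ has a density $\mathfrak p_T$ on $[-\delta,\delta]$. For each $N$, uniformly on this interval,
\begin{equation}\label{exp}
\log\mathfrak p_T(u)=\frac12\log T+\sum_{n=-1}^{N-1}T^{-n}a_n(u)+O(T^{-N}),\qquad a_{-1}=-I .
\end{equation}
Each $a_n(u)=\sum_ia_{n,i}u^i$ is analytic on $|u|\le2\delta$ and bounded there uniformly in $T$. Each $a_{n,i}$ is a universal function of $(\alpha_j,\beta_j)_{j\le2n+i+2}$, smooth on $\{\alpha_1,\alpha_2>0\}$.
\end{lem}
\begin{proof}
Put $y=1/(1+u)$ and $W_y=Q_T+\frac y2X_T^2-y(T\alpha_1+\frac12\beta_1)$. By \eqref{lse}, $\hat\theta_T\le1+u$ if and only if $W_y\ge0$. The determinant formula for a rank one perturbation gives
\[
\E e^{sW_y/2}=e^{\frac T2(L(s)-\alpha_1ys)}\,\Theta(s,y),\qquad\Theta(s,y)=e^{-\beta_1ys/4}\big(1-\tfrac y2M(s)\big)^{-1/2}.
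\]
Take $r_0$ small and $s=r+it$ with $|r|\le r_0$. For $\lambda$ in the spectrum of $A_T$ we have $|1-s\lambda|\ge\frac12$ and
\[
\operatorname{Re}\frac s{1-s\lambda}=\frac{r-\lambda|s|^2}{|1-s\lambda|^2}\le4r_0 .
\]
Hence $|M(s)/s|\le C$ and $\operatorname{Re}(1-\frac y2M(s))\ge\frac12$ on the whole strip, for $0<y\le2$. The eigenvalues $\lambda_i$ of $A_T$ are bounded and $\sum\lambda_i^2\ge cT$. So, by concavity of the logarithm,
\begin{equation}\label{decay}
\big|e^{\frac T2(L(r+it)-L(r))}\big|\le\prod_i(1+t^2\lambda_i^2/4)^{-1/4}\le(1+ct^2)^{-cT}.
\end{equation}
We may therefore differentiate $P(W_y\ge0)=\frac1{2\pi i}\int_{\operatorname{Re}s=r_0}\E e^{sW_y/2}\frac{\dif s}s$ in $u$. This gives
\[
\mathfrak p_T(u)=\frac{T\alpha_1y^2}{4\pi i}\int_{\operatorname{Re}s=r_0}e^{\frac T2(L(s)-\alpha_1ys)}\,\Theta(s,y)\Big[1+\frac1{2T\alpha_1}\Big(\beta_1-\frac{M(s)/s}{1-\frac y2M(s)}\Big)\Big]\dif s .
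\]
The integrand is analytic in the strip, so we move the contour to $s=s(u)+it/\sqrt T$, $t\in\R$. By \eqref{decay}, the relative contribution of $|t|>\log T$ is smaller than every power of $1/T$. On the rest, Taylor's formula at $s(u)$ and Gaussian integration yield
\[
\mathfrak p_T(u)=\sqrt T\,e^{-TI(u)}\,\frac{\alpha_1y^2\,\Theta(s(u),y)}{\sqrt{4\pi L''(s(u))}}\Big(1+\sum_{n=1}^{N-1}T^{-n}\tilde a_n(u)+O(T^{-N})\Big).
\]
Here $\tilde a_n$ is a universal polynomial in $y$, $\beta_1$, $1/\alpha_1$, $1/L''$, $(1-\frac y2M)^{-1}$ and the derivatives of $L$, $M$, $M/s$ of orders at most $2n+2$, $2n$, $2n-2$ respectively, all evaluated at $s(u)$. The errors are uniform by \eqref{bounds}. Taking logarithms proves \eqref{exp} and the claims about $a_n$. Chernoff's inequality at $s=s(u)$ bounds the tail of $\hat\theta_T-1$ beyond $u$, for $u$ of either sign, by $Ce^{-TI(u)}$. This proves \eqref{tail}.
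\end{proof}

Fix $k\ge2$. By \eqref{exp} and Taylor's formula, the density of $\sqrt T(\hat\theta_T-1)$ on $|z|\le\log T$ is
\begin{equation}\label{poly}
\exp\Big(P_{T,k}(z)+O\big(T^{-\frac{k-1}2}(1+|z|)^{k+1}\big)\Big),\qquad P_{T,k}(z)=\sum_{2n+i\le k-2}a_{n,i}T^{-n-i/2}z^i .
\end{equation}
The polynomial $P_{T,k}$ has bounded coefficients and degree at most $k$. Its coefficient of $z^k$ is $-I_kT^{1-k/2}$.

\begin{lem}\label{fuss}
Let $\varrho=\alpha_2/\alpha_1$ and $k\ge3$. Then $I_3=\dots=I_k=0$ if and only if $\alpha_j=\alpha_1\varrho^{j-1}\FC_{j-1}$ for all $j\le k$. Moreover, $\partial I_k/\partial\alpha_k\ne0$.
\end{lem}
\begin{proof}
Since $s'(0)=-1/\varrho$, the formula for $I'$ shows that $I_3=\dots=I_k=0$ means $\varrho s(u)=-u(1+u)^2+O(u^k)$. Put $q(s)=L'(s)/\alpha_1$. At $s=s(u)$ we have $q=1/(1+u)$, so $-u(1+u)^2=(q-1)/q^3$. The condition thus reads $q=1+\varrho sq^3+O(s^k)$. By recursion, this holds exactly when the coefficient of $s^n$ in $q$ is $\varrho^n\FC_n$ for all $n<k$. Finally, $s(u)$ is a critical point of $s\mapsto\alpha_1s/(1+u)-L(s)$, so $\partial I(u)/\partial\alpha_k=-s(u)^k/(2k)$. Its coefficient of $u^k$ is not zero.
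\end{proof}

\begin{proof}[Proof of Theorem~\ref{rigid}]
(i) The variable $W_1$ is a centred quadratic form. Its eigenvalues are positive and bounded, and their $j$-th powers sum to $\tau_j+O(1)$. Its skewness is therefore $\varsigma=8\tau_3(2\tau_2)^{-3/2}(1+o(1))$, which is of exact order $T^{-1/2}$ by \eqref{bounds}. After standardization, its characteristic function is $e^{-t^2/2}\big(1-i\varsigma t^3/6+O((t^4+t^6)/T)\big)$ for $|t|\le\log T$. As in \eqref{decay}, its modulus is at most $(1+ct^2/T)^{-cT}$ for all $t$. Fourier inversion gives
\[
P(\hat\theta_T\le1)=P(W_1\ge0)=\frac12-\frac{\varsigma}{6\sqrt{2\pi}}+O(1/T).
\]

(ii) Along the sequence, let $e^{R_T}$ be a normal density at Kolmogorov distance $o(T^{1-k/2})$ from the law of $\sqrt T(\hat\theta_T-1)$. Fix $k+1$ disjoint closed intervals of positive length in $[-1,1]$. By \eqref{poly}, the integral of $e^{P_{T,k}}-e^{R_T}$ over each of them is $o(T^{1-k/2})$. Since $P_{T,k}$ is bounded there, each interval contains a point where $P_{T,k}-R_T=o(T^{1-k/2})$. By Lagrange interpolation, all coefficients of $P_{T,k}-R_T$ are $o(T^{1-k/2})$. But $R_T$ is quadratic, so $I_k\to0$.

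The hypothesis also holds with $3,\dots,k-1$ in place of $k$, so $I_3,\dots,I_k\to0$. Now apply Lemma~\ref{fuss} to each limit point of $(\alpha_1,\dots,\alpha_k)$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec main}
We begin with the lower bound, an argument of Chebyshev-Markov type.

\begin{lem}\label{lower}
Let $H<\frac14$ and $k\ge3$. If $U$ is admissible, of size at most $v$, and $\liminf_TT^{k/2-1}\Delta_T(U)=0$, then $1+v\ge ck^\gamma$, where $c$ depends only on $H$.
\end{lem}
\begin{proof}
All constants in this proof depend only on $H$. Choose a sequence along which $T^{k/2-1}\Delta_T(U)\to0$ and $T^{-1}\sum_i\lambda_i\delta_{\lambda_i}$ converges weakly to some $\mu$, the $\lambda_i$ being the eigenvalues of $A_T$. This is possible by \eqref{bounds}. The mass $m$ of $\mu$ is at most $v+\E\bar X_0^2$. Since $\gamma<1$, we may assume $m\le k$.

By Theorem~\ref{rigid}, for some $\varrho>0$ the measures $\mu$ and $m\zeta_\varrho$ have the same moments up to degree $k-1$. Put $\Lambda=27\varrho/4$. By \eqref{bounds},
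\[
k\Lambda^{k-1}\ge\int x^{k-1}\dif\mu\ge\frac1{2\pi}\int f_H^k\ge c^k,
\]
so $\Lambda\ge c$.

For odd $n\le k$, define $F_n$ by $F_n(\sin^2t)=\big(\frac{\sin nt}{n\sin t}\big)^2$. It is the square of a real polynomial and has degree $n-1$. It is at least $4/\pi^2$ on $[0,n^{-2}]$, and at most $\min(1,1/(n^2x))$ on $[0,1]$. Hence, by \eqref{fc},
\[
\mu[0,\Lambda n^{-2}]\le C\int F_n(x/\Lambda)\,\mu(\dif x)=Cm\int F_n(x/\Lambda)\,\zeta_\varrho(\dif x)\le Cmn^{-2/3}.
\]
It follows that $\mu[0,y]\le Cm(y/\Lambda)^{1/3}$ for all $y\ge\varepsilon:=\Lambda k^{-2}$, and so
\[
\int\min(1,\varepsilon/x)\,\mu(\dif x)=\int_\varepsilon^\infty\mu[0,y]\,\frac{\varepsilon\,\dif y}{y^2}\le Cmk^{-2/3}.
\]
The left side is the limit of $T^{-1}\sum_i\min(\lambda_i,\varepsilon)$. The $\lambda_i$ dominate the eigenvalues for $X^H$, whose corresponding measures converge to $\mu_{f_H}$ by Lemma~\ref{base}. The left side is thus at least
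\[
\frac1{2\pi}\int\min(f_H,\varepsilon)\ge c\min(1,\varepsilon^p)\ge ck^{-2p}.
\]
Therefore $m\ge ck^{2/3-2p}$.
\end{proof}

The examples take three lemmas. The first finds traces that make the estimator normal to high order, the second realizes prescribed traces by a process, and the third checks that the two are compatible. We write $O(T^{-\infty})$ for a quantity that is $O(T^{-N})$ for every $N$.

\begin{lem}\label{target}
For $m,\varrho>0$ there are functions $g_j\in C^1[1,\infty)$, $j\ge1$, with $g_j'(T)\to m\varrho^{j-1}\FC_{j-1}$ and with the following property. Let $k\ge2$, let $U$ be admissible, and suppose that
\begin{equation}\label{match}
|\tau_j(T)-g_j(T)|+|\tau_j'(T)-g_j'(T)|=O(T^{-\infty})
\end{equation}
for $j\le k$. Then $\hat\theta_T$ is within $O(T^{-(k-1)/2})$, in total variation, of a normal law with mean $1+O(1/T)$ and variance asymptotic to $2\varrho/(mT)$.
\end{lem}
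\begin{proof}
Substitute the formal series
\[
\alpha_j=\sum_{l\ge0}\alpha_{j,l}T^{-l},\qquad\beta_j=\sum_{l\ge0}(1-l)\alpha_{j,l}T^{-l},\qquad\alpha_{j,0}=m\varrho^{j-1}\FC_{j-1},
\]
into $\Gamma_i=\sum_{n\ge-1}T^{-n}a_{n,i}$. Take $\alpha_{1,l}=\alpha_{2,l}=0$ for $l\ge1$. We choose the other coefficients so that $\Gamma_i=0$ for all $i\ge3$. The coefficient of $T$ in $\Gamma_i$ vanishes by Lemma~\ref{fuss}. For $l\ge1$, the coefficient of $T^{1-l}$ is
\[
-\sum_{j=3}^i\frac{\partial I_i}{\partial\alpha_j}(\alpha_{1,0},\dots,\alpha_{i,0})\,\alpha_{j,l}+\text{(a function of finitely many $\alpha_{j,l'}$ with $l'<l$)}.
\]
By Lemma~\ref{fuss} this system is triangular with nonzero diagonal. We solve it by induction on $l$ and, for each $l$, on $i$. By Borel's lemma there are $h_j\in C^\infty(\R)$ with Taylor coefficients $\alpha_{j,l}$ at $0$. Put $g_j(T)=Th_j(1/T)$.

Assume \eqref{match}. Then the formal series are asymptotic expansions of the actual $\alpha_j,\beta_j$ for $j\le k$, and $P_{T,k}$ involves no other indices. For $i\ge3$, the coefficient of $z^i$ in $P_{T,k}$ is a truncation of $T^{-i/2}\Gamma_i=0$, and the omitted terms have $n+\frac i2\ge\frac{k-1}2$. This coefficient is therefore $O(T^{-(k-1)/2})$.

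So \eqref{poly} holds with $P_{T,k}$ replaced by its part $R_T$ of degree at most two. The leading coefficient of $R_T$ tends to $-m/(4\varrho)$, and the linear one is $O(T^{-1/2})$. Together with \eqref{tail}, this shows that $e^{R_T(z)}\dif z$ is within $O(T^{-(k-1)/2})$ of the law of $\sqrt T(\hat\theta_T-1)$ in total variation. The same is then true after normalizing its mass to $1$.
\end{proof}

In the next lemma, rapid oscillation makes a rank one derivative imitate one of higher rank. This device is borrowed from convex integration (Nash 1954). An error made early affects the traces at all later times, so the construction must also correct its own errors.

\begin{lem}\label{realize}
Let $Y$ and $f$ be as in Lemma~\ref{base}. Let $\nu$ be a finite measure on $(0,\Lambda)$ with $\int\nu(\dif x)/x=\infty$, whose density is bounded above and away from zero on compact subsets of $(0,\Lambda)$. Let $1\le K\le\infty$, and let $g_j\in C^1[1,\infty)$ satisfy $g_j'(t)\to\int x^{j-1}\dif(\mu_f+\nu)$ for all integers $1\le j\le K$.

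Then there is a centred Gaussian process $Z$, independent of $Y$, with $C^\infty$ paths and
\[
Z_0=0,\qquad\E Z_t^2\to\nu(0,\Lambda),\qquad\sup_t\E\Big(\int_0^tZ_s\dif s\Big)^2<\infty,
\]
such that $X=Y+Z$ has $\sup_t\norm{A_t}<\infty$ and satisfies \eqref{match} for all these $j$.
\end{lem}
\begin{proof}
Let $\mathcal H_Y$ be the closed span of $Y$. Let $\xi_i,\xi_i'$, $i\ge1$, be new independent standard normal variables, and let $\Pi_i$ be the projection onto the span of $\xi_i,\xi_i'$. Fix $\chi\in C^\infty(\R)$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\chi'>0$ on $(0,1)$. A dot denotes $\dif/\dif t$.

\smallskip
Step 1. Model eigenvalues. Let $\phi$ be the inverse of $x\mapsto\frac12\int_x^\Lambda\nu(\dif y)/y$. It is continuous on $[0,\infty)$, decreases from $\Lambda$ to $0$, and is locally Lipschitz on $(0,\infty)$. For some $c_0>0$ we have $\phi'\le-c_0$ a.e.\ on $[1,2]$. Also
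\[
2\int_0^\infty\phi^j=\int x^{j-1}\dif\nu,\qquad\int_0^\infty u|\phi'(u)|\dif u=\int_0^\infty\phi .
\]
A \emph{correction} is a sum $\eta(t,u)=\sum_l\epsilon_l(t)\psi_l(u)$, finite on bounded time intervals, with $\epsilon_l\in C^1[1,\infty)$ and $\psi_l\in C_c^\infty(1,2)$. Put
\[
[\eta]_t=\sup_u\big(2|\partial_u\eta|+t|\partial_t\eta|\big),\qquad
\lambda_i^\eta(t)=\int_{i-1}^i\Big[\Big(\phi\Big(\frac y{t\wedge y^2}\Big)-\phi(\sqrt y)\Big)_++\eta\Big(t,\frac yt\Big)\Big]\dif y .
\]
Only finitely many $\lambda_i^\eta$ are nonzero on a bounded time interval. They are $C^1$, with
\begin{equation}\label{flux}
\dot\lambda_i^\eta(t)=\int_{(i-1)/t}^{i/t}w^\eta(t,u)\dif u,\qquad w^\eta=u|\phi'(u)|\mathbf 1_{\{t^{-1/2}\le u\le t\}}-u\partial_u\eta+t\partial_t\eta .
\end{equation}
Suppose that $\eta=0$ for $t\le2$ and $[\eta]_t\le c_0$ for all $t$. Then $\lambda_i^\eta(1)=\dot\lambda_i^\eta(1)=0$ and $w^\eta\ge0$. With $C_0=1+(2\int\phi+2c_0)^{1/2}$ and $\mathcal I_n=\{i:\sqrt n\le i\le(n+1)^2+1\}$, we get, for $t\in[n,n+1]$,
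\begin{equation}\label{active}
\dot\lambda^\eta_i\ge0,\qquad2\sum_i\dot\lambda_i^\eta\le(C_0-1)^2,\qquad\dot\lambda_i^\eta=0\ \text{ for }i\notin\mathcal I_n .
\end{equation}

\smallskip
Step 2. Model traces in the presence of errors. Let $\mathcal E$ be the set of sequences $e=(e_n)_{n\ge1}$ of self-adjoint operators such that
\begin{equation}\label{errors}
\norm{e_n}_1\le2^{-n},\qquad\norm{e_nh}\le C_0\int_n^{n+1}|\innp{Y_s,h}|\dif s\quad\text{for }h\in\mathcal H_Y .
\end{equation}
For $e\in\mathcal E$ define
\[
E_t=\sum_n\chi(t-n-1)e_n,\qquad D_t^\eta=A_t^Y+\sum_i\lambda_i^\eta(t)\Pi_i,\qquad\sigma_j^\eta(t)=\tr(D_t^\eta+E_t)^j .
\]
Let $\psi\in C_c^\infty(1,2)$. Let $\eta$ be a correction, possibly depending on $e$, such that $[\eta-\psi]_t$ is bounded and tends to $0$, uniformly in $e$. We claim that, uniformly in $e$,
\begin{equation}\label{limit}
\lim_{t\to\infty}\dot\sigma_j^\eta(t)=\lim_{t\to\infty}\frac{\sigma_j^\eta(t)}t=\int x^{j-1}\dif\mu_f+2\int_0^\infty(\phi+\psi)^j .
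\end{equation}
It suffices to prove the first limit and integrate. The step function $u\mapsto\lambda^\eta_{\lceil tu\rceil}(t)$ converges boundedly to $\phi+\psi$, and $w^\eta\to-u(\phi+\psi)'$ in $L^1$. Hence
\[
\frac\dif{\dif t}\,2\sum_i(\lambda^\eta_i)^j=2j\int(\lambda^\eta_{\lceil tu\rceil})^{j-1}w^\eta\dif u\longrightarrow-2\int u\,\big((\phi+\psi)^j\big)'\dif u=2\int(\phi+\psi)^j .
\]
With Lemma~\ref{base}, this gives the limit of $\frac{\dif}{\dif t}\tr(D_t^\eta)^j$. Next, $(D+E)^{j-1}-D^{j-1}=\sum_{a=0}^{j-2}(D+E)^{j-2-a}ED^a$. So inserting $E_t$ changes the derivative by at most a constant times
\[
\norm{\dot E_t}_1+\max_i|\dot\lambda_i^\eta(t)|+\sum_{a=0}^{j-2}\norm{E_t(A_t^Y)^aY_t}.
\]
The first term is $O(2^{-t})$, and the second tends to $0$ by \eqref{flux}. By Lemma~\ref{base}, $h_t=(A_t^Y)^aY_t\in\mathcal H_Y$ is bounded and tends weakly to $0$. By \eqref{errors} and dominated convergence,
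\[
\sup_{e\in\mathcal E}\norm{E_th_t}\le\sum_n\min\Big(2^{-n}\norm{h_t},\ C_0\int_n^{n+1}|\innp{Y_s,h_t}|\dif s\Big)\longrightarrow0 .
\]
This proves \eqref{limit}.

\smallskip
Step 3. Matching the traces one at a time. Put $\eta_0=0$. For each integer $1\le k\le K$ we construct $T_k\ge k+1$, independent of $e$, and a correction $\eta_k$ such that:
\begin{itemize}
\item[(1)] $\eta_k(t,\cdot)$ depends on $e$ only through $E_t$;
\item[(2)] $\eta_k=\eta_{k-1}$ for $t\le T_k$, and $[\eta_k-\eta_{k-1}]_t$ is at most $2^{-k}c_0$ and tends to $0$ uniformly in $e$;
\item[(3)] $\sigma_j^{\eta_k}=\sigma_j^{\eta_{k-1}}$ for $j<k$, and $\sigma_k^{\eta_k}(t)=g_k(t)$ for $t\ge2T_k$.
\end{itemize}
The functions $1,\phi,\dots,\phi^{k-1}$ are linearly independent on $(1,2)$. So there are $\psi_1,\dots,\psi_k\in C_c^\infty(1,2)$ with $2j\int\phi^{j-1}\psi_l=\delta_{jl}$ for $j,l\le k$. For $\epsilon\in\R^k$ put $\psi_\epsilon=\sum\epsilon_l\psi_l$ and
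\[
F(t,\epsilon)=\frac1t\Big(\sigma_j^{\eta_{k-1}+\psi_\epsilon}(t)-\sigma_j^{\eta_{k-1}}(t)\Big)_{j\le k}.
\]
This is a polynomial in $\epsilon$ of degree at most $k$, with coefficients that are $C^1$ in $t$, and $F(t,0)=0$. By \eqref{limit}, as $t\to\infty$,
\[
F(t,\epsilon)\to\Big(2\int\big[(\phi+\psi_\epsilon)^j-\phi^j\big]\Big)_{j\le k},\qquad t\,\partial_tF(t,\epsilon)\to0,
\]
uniformly in $e$. The degree is bounded, so the coefficients converge too. The limit has Jacobian matrix equal to the identity at $0$. For large $t$, the Jacobian of $F(t,\cdot)$ is therefore within $\frac12$ of the identity on a fixed ball around $0$.

Let $r=g_k-\sigma_k^{\eta_{k-1}}$ and $d(t)=\chi(t/T_k-1)\,r(t)/t$. Then
\[
|d|+t|\dot d|\le C\big(|r|/t+|\dot r|\big)\mathbf 1_{\{t\ge T_k\}},
\]
with $C$ independent of $T_k$. By \eqref{limit} and the hypothesis on $g_k$, $|r|/t+|\dot r|\to0$ uniformly in $e$. So for $T_k$ large and $t\ge T_k$, the equation $F(t,\epsilon)=(0,\dots,0,d(t))$ has a unique solution $\epsilon(t)$ in the ball. Extended by $0$ to $t\le T_k$, it is $C^1$, and
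\[
|\epsilon|\le2|d|,\qquad t|\dot\epsilon|\le2\big(t|\dot d|+t|\partial_tF(t,\epsilon)|\big).
\]
Thus $\eta_k=\eta_{k-1}+\psi_{\epsilon(t)}$ satisfies (1)--(3) if $T_k$ is large enough.

Let $\eta=\eta_K$, or $\eta=\lim_k\eta_k$ if $K=\infty$, and drop the superscript $\eta$ from now on. Then $\eta(t,\cdot)$ depends on $e$ only through $E_t$, \eqref{active} holds, and $[\eta]_t\to0$. For every $e\in\mathcal E$ and $j\le K$,
\begin{equation}\label{exact}
\sigma_j(t)=g_j(t),\qquad t\ge2T_j .
\end{equation}

\smallskip
Step 4. The process. Put $Z=0$ on $[0,1]$. Suppose that $Z$ is defined on $[0,n]$ and that $e_1,\dots,e_{n-1}$ satisfy \eqref{errors}. These operators alone determine $E_t$, hence $\lambda_i$ and $D_t$, on $[n,n+1]$. On this interval let $b(t)=((2\dot\lambda_i(t))^{1/2})_{i\in\mathcal I_n}$. Choose a $C^\infty$ function $\tilde b$ equal to $b(n)$ near $n$ and to $b(n+1)$ near $n+1$, with $|\tilde b-b|\le2^{-n}/(4C_0)$ in Euclidean norm. By \eqref{active},
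\begin{equation}\label{amp}
|\tilde b|\le C_0,\qquad\sum_i|\tilde b_i^2-2\dot\lambda_i|\le2^{-n-1}.
\end{equation}
For an integer $N$ define, on $[n,n+1]$,
\[
Z_t=\sum_{i\in\mathcal I_n}\tilde b_i(t)\big(\xi_i\cos(i\vartheta_t)+\xi_i'\sin(i\vartheta_t)\big),\qquad\vartheta_t=2\pi N\chi(t-n),\qquad X_t=Y_t+Z_t .
\]
The pieces join in a $C^\infty$ way, and $\E Z_t^2=|\tilde b(t)|^2\to2\int\phi=\nu(0,\Lambda)$.

Both $Z_t$ and $X_t\otimes X_t-Y_t\otimes Y_t-\frac12\sum_i\tilde b_i^2\Pi_i$ are finite sums of terms $h(t)\cos(l\vartheta_t)$ and $h(t)\sin(l\vartheta_t)$ with $l\ge1$. Here $h$ does not depend on $N$ and is continuous, in $L^2(\Omega)$ and in trace norm respectively. Change variables to $\chi(t-n)$ and apply the Riemann-Lebesgue lemma. The integrals of these terms over $[n,t]$ tend to $0$ in norm as $N\to\infty$, uniformly in $t$ by equicontinuity. By \eqref{amp} we can thus fix $N$ so that, for all $t\in[n,n+1]$,
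\begin{equation}\label{osc}
\Big\Vert\int_n^tZ_s\dif s\Big\Vert\le2^{-n},\qquad\Big\Vert\int_n^t(X_s\otimes X_s-\dot D_s)\dif s\Big\Vert_1\le2^{-n}.
\end{equation}
Define $e_n=\int_n^{n+1}(X_s\otimes X_s-\dot D_s)\dif s$. For $h\in\mathcal H_Y$ we have $e_nh=\int_n^{n+1}\innp{Y_s,h}Z_s\dif s$. So $e_n$ satisfies \eqref{errors}, and the induction continues. It produces $Z$ and a sequence $e\in\mathcal E$. By \eqref{osc}, $\int_0^tZ_s\dif s$ has bounded variance.

\smallskip
Step 5. Comparison with the model. Let $t\in[n,n+1]$ with $n\ge2$. Since $A_1=D_1$,
\[
A_t-D_t-E_t=(1-\chi(t-n))e_{n-1}+\int_n^t(X_s\otimes X_s-\dot D_s)\dif s ,
\]
which has trace norm $O(2^{-t})$. Hence $\norm{A_t}$ is bounded and $\tau_j=\sigma_j+O(2^{-t})$.

For the derivatives, let $\Pi=\sum_{i\in\mathcal I_n}\Pi_i$. We have $e_l\Pi_i=0$ for $i\notin\mathcal I_l$, and $\mathcal I_l\cap\mathcal I_n=\emptyset$ for $l<n^{1/4}-2$. Therefore $\norm{E_t\Pi}_1=O(2^{-t^{1/4}})$. It follows that $\tilde A=D_t+(1-\Pi)E_t(1-\Pi)$ differs from both $A_t$ and $D_t+E_t$ by $O(t^{-\infty})$ in trace norm. For $i\in\mathcal I_n$, the vectors $\xi_i,\xi_i'$ are eigenvectors of $\tilde A$ with eigenvalue $\lambda_i(t)$. So, up to $O(t^{-\infty})$,
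\begin{align*}
\tau_j'/j&=\innp{X_t,\tilde A^{j-1}X_t}=\innp{Y_t,\tilde A^{j-1}Y_t}+\sum_i\tilde b_i^2\lambda_i^{j-1},\\
\dot\sigma_j/j&=\tr(\tilde A^{j-1}\dot D_t)=\innp{Y_t,\tilde A^{j-1}Y_t}+\sum_i2\dot\lambda_i\lambda_i^{j-1}.
\end{align*}
Now \eqref{amp} and \eqref{exact} give \eqref{match}.
\end{proof}

It remains to choose $f$ and $\nu$. The only critical point of $f_H$ on $(0,\infty)$ is its maximum point $\omega_0$, and it makes the density of $\mu_{f_H}$ unbounded at the top of its support. We remove this singularity by putting
\[
f_0(\omega)=\big(\tfrac12\omega_0-\big||\omega|-\omega_0\big|\big)_+,\qquad f=f_H+f_0,\qquad\varrho=\max f .
\]

\begin{lem}\label{room}
There is $C_1$, depending only on $H$, with the following properties. If $H\ge\frac14$, then $\mu_f=h\zeta_\varrho$ for a function $h$ with $|h|\le C_1$. If $H<\frac14$ and $k\ge1$, there is a function $h$ with $|h|\le C_1k^\gamma$ such that $\mu_f$ and $h\zeta_\varrho$ have the same moments up to degree $k$.
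\end{lem}
\begin{proof}
The function $f$ increases on $(0,\omega_0)$ and decreases on $(\omega_0,\infty)$. On bounded sets, $|f'|$ is a.e.\ bounded away from $0$. For large $\omega$, $f/|f'|\le C\omega\le Cf^{p-1}$. So $\mu_f$ has a density bounded by $Cx^{p-1}\mathbf 1_{(0,\varrho]}(x)$. If $H\ge\frac14$, then $p\ge\frac13$, and the claim follows from \eqref{fc}.

Let $H<\frac14$ and let $P$ be a polynomial of degree at most $k$. We need the Nikolskii type inequality
\begin{equation}\label{nik}
\sup_{0\le x\le k^{-2}}|P(x)|\le Ck^{2/3}\int_0^2|P(x)|x^{-2/3}\dif x .
\end{equation}
To prove it, let $r\in[1,2]$. The trigonometric polynomial $P(r\sin^2\frac t2)$ has degree at most $k$. It is reproduced by convolution with the de la Vall\'ee Poussin kernel $\mathsf V_k$, which satisfies $|\mathsf V_k(t)|\le Ck(1+k|t|)^{-2}$ on $[-\pi,\pi]$. Any $x_0\in[0,k^{-2}]$ equals $r\sin^2\frac{t_0}2$ with $0\le t_0\le\pi/k$. For $|t|\le\pi$ we then have $|\mathsf V_k(t-t_0)|\le Ck(1+k|t|)^{-2}\le Ck^{2/3}|t|^{-1/3}$. Returning to the variable $x$,
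\[
|P(x_0)|\le Ck^{2/3}\int_0^r|P(x)|x^{-2/3}(r-x)^{-1/2}\dif x .
\]
Averaging over $r\in[1,2]$ gives \eqref{nik}.

Use \eqref{nik} on $[0,k^{-2}]$, and the bound $x^{p-1}\le k^\gamma x^{-2/3}$ on $[k^{-2},1]$. This gives $\int_0^1|P|x^{p-1}\dif x\le Ck^\gamma\int_0^2|P|x^{-2/3}\dif x$. After scaling by $\varrho$, it becomes
\[
\Big|\int P\dif\mu_f\Big|\le C_1k^\gamma\int|P|\dif\zeta_\varrho .
\]
By the Hahn-Banach theorem, $P\mapsto\int P\dif\mu_f$ extends to $L^1(\zeta_\varrho)$ with norm at most $C_1k^\gamma$. Let $h$ represent the extension.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For (ii)(a), note that $\kappa=1/\gamma$. Let $k\ge3$ be the least integer with $ck^\gamma>1+v$, where $c$ is the constant of Lemma~\ref{lower}. Then $\liminf_TT^{k/2-1}\Delta_T(U)>0$, and $k\le Cv^\kappa$ for $v\ge1$. This proves (a). Every admissible $U$ has finite size, so the first sentence of (ii) follows as well.

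For (i), take $m=2C_1$ and $K=\infty$. For (ii)(b), take $m=v$ and $K=k=\lfloor(v/2C_1)^\kappa\rfloor$, with $v_0$ so large that $k\ge3$. In both cases let $h$ be given by Lemma~\ref{room}, and put $\nu=(m-h)\zeta_\varrho$. Then $\frac m2\zeta_\varrho\le\nu\le\frac{3m}2\zeta_\varrho$, and
\[
\int x^{j-1}\dif(\mu_f+\nu)=m\varrho^{j-1}\FC_{j-1},\qquad j\le K .
\]

Let $S$ be a centred stationary Gaussian process with spectral density $f_0$, independent of $B^H$ and $\bar X$. The support of $f_0$ is compact and avoids $0$. Hence $S$ has $C^\infty$ paths and $\int_0^tS_s\dif s$ has bounded variance. Apply Lemma~\ref{realize} to $\bar Y=\bar X+S$, the measure $\nu$, and the functions $g_j$ of Lemma~\ref{target}, taking the $\xi_i,\xi_i'$ independent of $B^H$, $\bar X$ and $S$. Then $X=Y+Z$ solves \eqref{model} with
\[
U_t=S_t-S_0+Z_t+\int_0^t(S_s+Z_s)\dif s,\qquad V_t=S_t-e^{-t}S_0+Z_t .
\]
This $U$ is smooth. It is admissible because $\E V_t^2$ is bounded and $\norm{A^V_t}\le\norm{A_t}\le C$. Its size is $\frac1{2\pi}\int f_0+\nu(\R)\le m$.

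By Lemma~\ref{target}, $\Delta_T(U)=O(T^{-(k-1)/2})$ for every $k$ in case (i), and for $k=K$ in case (ii)(b). In the latter case, $\Delta_T(U)\le T^{-K/4}\le T^{-cv^\kappa}$ for large $T$. The same lemma gives the last assertion of the theorem.
\end{proof}

\begin{remark}\label{stat}
For $H>\frac14$, an example of stationary type with the spectral decay of $f_H$ cannot exist. Suppose that $U$ is admissible and $X_t=\bar Y_t-e^{-t}\bar Y_0$, where $\bar Y$ has a bounded spectral density $f$ of exact order $|\omega|^{-1-2H}$ at infinity. If $\Delta_T(U)=O(T^{-\infty})$, then Theorem~\ref{rigid} gives $\mu_f=m\zeta_\varrho$ for some $m,\varrho>0$. Comparing the masses of $[0,y]$ as $y\to0$ gives $p=\frac13$, that is, $H=\frac14$. We do not know whether such an example exists at $H=\frac14$.
\end{remark}

\end{document}
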